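# On the limits of posterior consistency in Gaussian process regression with space-filling designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the $L^1$ consistency theorem of Choi and Schervish can be strengthened for the squared exponential Gaussian process prior once their bound on the derivatives of the sample paths is dropped. The errors are normal with unknown variance, and the design fills $[0,1]^d$. Suppose that the prior on the inverse length scale has tails of order $\exp(-t^a)$ with $a\ge d$. Then the posterior is almost surely consistent in $L^p$ at every continuously differentiable function when $1/p>1/2-1/d$. When $1/p<1/2-1/d$, an explicit example makes the $L^p$ error of the posterior tend to infinity. The example is a power of the distance to a point, observed on a lattice and at replicated points in geometric progression. Along a subsequence, the same example defeats every prior on the length scale. For the tails above, we also find the exact worst-case exponent of contraction in every $L^p$, $p\ge2$, at non-integer Hölder smoothness.

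*AMS subject classification:* Primary 62G20; 62G08; Secondary 41A05

*Keywords:* Almost sure consistency; Divided differences; Lower bound; Runge phenomenon; Squared exponential covariance

## 1. Introduction

In this paper, we show that a standard Gaussian process posterior can diverge at a continuously differentiable regression function, although the model is correct and the design fills the covariate space.

The question comes from Theorem 4 of Choi and Schervish [5], which gives almost sure $L^1$ consistency under two assumptions. Assumption NRD$_d$ requires a design point in every cube of volume at least $1/(K_dn)$. Assumption B$_d$ conditions the prior on a known bound for the partial derivatives. Under B$_d$ the paths are uniformly Lipschitz, so $L^1$ convergence is automatically uniform. Gaussian process priors are rarely conditioned in this way, and we ask which $L^p$ conclusions survive without B$_d$.

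Van der Vaart and van Zanten [15] proved that the squared exponential prior with a random length scale adapts to the unknown smoothness in the empirical $L^2$ norm. Rates in integrated norms appear in van der Vaart and van Zanten [16], Pati et al. [10] and Rosa [12]. For $p>2$, Giné and Nickl [7] obtained general $L^p$ bounds in density estimation that lose a power of $n$. Castillo [3], Yoo and Ghosal [19] and Yang et al. [18] avoided this loss for particular priors in regular settings.

On the negative side, Castillo [2] gave lower bounds for Gaussian priors. Hoffmann et al. [9] identified limits of the testing method in the supremum norm, and Castillo and Ročková [4] showed that priors with one global resolution level can be suboptimal in that norm. These results concern slow convergence. For noiseless kernel interpolation, Vazquez and Bect [17] reduced pointwise consistency to bounded Lebesgue constants, and Hangelbroek et al. [8] bounded these constants for certain kernels and quasi-uniform points.

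Assumption NRD$_d$ bounds the design from below only. The closest analogue of our example that we know is the failure of Steklov's conjecture: orthonormal polynomials for a measure that is only bounded below can be unbounded [11,1]. We know of no earlier proof that the posterior of [15] can diverge under a space-filling design.

We make three contributions. First, we show that the critical exponent for continuously differentiable functions is the Sobolev exponent, given by $1/p=1/2-1/d$. Second, we show that an upper bound of the Giné–Nickl form is attained, up to a factor $n^{o(1)}$, by the prior of [15]. This happens almost surely, along the full sequence, for one explicit function and design. Third, we show that no prior on the length scale prevents the divergence.

The mechanism is as follows. Replicates ask the fit to follow $t^s$ at the points $t=2^{-j}$. A function with length scale $1/R$ can match $k$ such points below that scale, at the price of an overshoot by a factor of about $2^{k^2/2}$. The overshoot occupies volume $R^{-d}$, so the rest of the design tolerates a factor of $R^{d/2}$. The posterior accepts this overshoot in preference to a shorter length scale. The resulting error is about $R^{d/2-s}$.

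Section 2 describes the model, and Section 3 states our conditions. Section 4 contains the theorems, Section 5 gives a fixed and a random design, and Section 6 lists open questions. The proofs are in the appendices.

## 2. The model

Let $T=[0,1]^d$ and $x_1,x_2,\ldots\in T$. We consider
$$
\begin{aligned}
Y_i&=\eta(x_i)+e_i,\qquad e_i\ \text{independent } N(0,\sigma^2),\\
\eta\mid\beta&\sim \text{centered Gaussian process with covariance } \exp(-\beta^2|x-x'|^2),\\
\beta&\sim\pi,\qquad \sigma\sim\Pi_2\ \text{independently of }(\eta,\beta).
\end{aligned}
$$
Here $\pi$ and $\Pi_2$ are probability distributions on $(0,\infty)$. This is the $d$-dimensional squared exponential version of [5, Section 6.2].

We write $\Pi$ for the prior, $\Pi_n$ for the posterior after $n$ observations, and $P_0$ for the law of the data under the true value $(\eta_0,\sigma_0)$, $\sigma_0>0$. Throughout, we assume that $\Pi_2\{|\sigma-\sigma_0|\le t\}\ge ct$ for some $c>0$ and all small $t$. This covers a known variance and any positive continuous prior density.

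The norm $\|\cdot\|_p$ refers to Lebesgue measure $\lambda$ on $T$. The Hölder class of order $s$ is denoted by $\mathcal H^s$. As in [15], $\mathcal H^1$ is the Lipschitz class, so it contains all continuously differentiable functions.

## 3. Conditions on the design and the prior

### 3.1. Designs

Our positive result needs slightly less than NRD$_d$.

**Assumption F.** For all large $n$, every cube $J\subset T$ with $\lambda(J)\ge(\log n)^2/n$ contains one of $x_1,\ldots,x_n$.

Our lower bounds combine such a design with a dilution series. Let $x_0$ be the center of $T$, and put $z_j=x_0+(2^{-j},0,\ldots,0)$ for $j\ge1$. For $0\le\theta<1$, put $w_n=n^{-\theta}$.

**Assumption DS$_\theta$.** There is a constant $K$ such that, for all large $n$, the first $n$ design points split into two groups with the following properties. Points are counted with multiplicity.

(a) Every cube $J\subset T$ with $\lambda(J)\ge(\log n)^2/n$ contains at least one and at most $Kn\lambda(J)$ points of the first group.

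(b) The second group has at most $Knw_n$ points, all in $\{z_j:j\ge1\}$. For each $j\le(\log n)^2$, it contains $z_j$ at least $nw_n/(Kj^2)$ times.

Note that DS$_\theta$ implies F.

### 3.2. The prior on the length scale

**Assumption H$_a$.** We have $a\ge d$, and there are $c,C>0$ such that, for all large $t$,
$$\pi([t,\infty))\le e^{-ct^a},\qquad \pi([t,2t])\ge e^{-Ct^a}.$$

This holds when $\beta^a$ has a gamma distribution. The case $a=d$ is the prior of [15]. When $a>2$, the tail condition of [5, Section 6.2] holds with $\delta=1/a$.

## 4. Posterior consistency and inconsistency in $L^p$

For $s>0$ and $2\le p\le\infty$, define
$$\rho=\frac{s-d/2+d/p}{2s+a}.$$
This exponent may be negative.

**Theorem 1.** *Assume F and H$_a$, and let $\eta_0\in\mathcal H^s$. Then for $2\le p\le\infty$ and every $\gamma>0$,*
$$\Pi_n\{\|\eta-\eta_0\|_p>n^{-\rho+\gamma}\ \text{ or }\ |\sigma-\sigma_0|>\gamma\}\to0\quad a.s.\ [P_0].$$

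**Theorem 2.** *Let $s>0$ be a non-integer and $\eta_0(x)=|x-x_0|^s$. Assume H$_a$, and assume DS$_\theta$ with $0\le\theta<d/(2s+a+d)$. Then for $2\le p\le\infty$ and every $\gamma>0$,*
$$\Pi_n\{\|\eta-\eta_0\|_p\le n^{-(1-\theta)\rho-\theta/2-\gamma}\}\to0\quad a.s.\ [P_0].$$

The function in Theorem 2 belongs to $\mathcal H^s$. Taking $\theta=0$ therefore shows that the exponent in Theorem 1 is exact for non-integer $s$. The next theorem makes no assumption on $\pi$. It covers a fixed length scale, heavy tails, and supports with gaps.

**Theorem 3.** *Let $d\ge3$ and $2d/(d-2)<p\le\infty$. Let $s$ be a non-integer with $1<s<d/2-d/p$, let $\eta_0(x)=|x-x_0|^s$, and assume DS$_0$. For every $\pi$ there is a sequence $n_i\to\infty$, depending only on $\pi$, $d$ and $s$, such that for every $\gamma<d/2-d/p-s$,*
$$\Pi_{n_i}\{\|\eta-\eta_0\|_p\le(\log n_i)^\gamma\}\to0\quad a.s.\ [P_0].$$

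Theorem 1 with $s=1$, Theorem 2 with $s$ slightly larger than 1, and the design of Section 5.1 give the following answer to our question.

**Corollary 4.** *Assume H$_a$, and let $1\le p\le\infty$.*

(1) *Suppose that $1/p>1/2-1/d$. For every design satisfying NRD$_d$, every continuously differentiable $\eta_0$ and every $\gamma>0$,*
$$\Pi_n\{\|\eta-\eta_0\|_p+|\sigma-\sigma_0|>\gamma\}\to0\quad a.s.\ [P_0].$$

(2) *Suppose that $1/p<1/2-1/d$. There are a design satisfying NRD$_d$ and a continuously differentiable $\eta_0$ such that, for every $M$,*
$$\Pi_n\{\|\eta-\eta_0\|_p\le M\}\to0\quad a.s.\ [P_0].$$

**Remark 5.** The data contain enough information for uniform consistency. Under F, local averages over cubes of side about $n^{-1/(2d)}$ are uniformly consistent at every continuous function.

Our proofs do not use the tests of [5]. The sieve in Section 4.1 of that paper has entropy of order $M_n^d$, rather than $M_n$, which is too large for the argument given there when $d\ge2$. This difficulty does not arise under B$_d$.

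## 5. Examples of designs

### 5.1. Example 1: a lattice with a dilution series

Reserve the indices $2\lceil t^{1/(1-\theta)}\rceil$, $t=1,2,\ldots$, for the second group. Write $t=2^v(2u+1)$, and place the $t$th point of this group at $z_j$, where $j=2^v+(u\bmod 2^v)$. Each $j\in[2^v,2^{v+1})$ then recurs with period $2^{2v+1}\le2j^2$. This gives part (b) of DS$_\theta$.

At the other indices, list the lattices $2^{-m}\mathbb Z^d\cap T$, $m=1,2,\ldots$, one after another. The first $n$ points include a complete lattice of mesh $O(n^{-1/d})$, so NRD$_d$ holds. A cube $J$ contains $O(n\lambda(J)+\log n)$ of these lattice points, so part (a) holds.

For instance, take $d=3$, $\theta=0$, $\eta_0(x)=|x-x_0|^{5/4}$ and a gamma prior on $\beta^3$. Under the posterior, the $L^2$ error is $n^{-5/22+o(1)}$, while the uniform error is $n^{1/22+o(1)}$.

The dilution series may also be a vanishing part of the sample. For $a=d$ and non-integer $s<d/2$, Theorem 2 gives divergence in the supremum norm whenever $1-\theta>1/2+s/d$. Thus, for $d\ge3$ and any $\gamma>0$, at most $n^{1/2+1/d+\gamma}$ replicates suffice to produce divergence at a continuously differentiable function.

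### 5.2. Example 2: random covariates

Let the covariates be sampled independently from $Q$. If $Q\ge c\lambda$ for some $c>0$, then F holds almost surely. If
$$Q=\frac12\lambda+\frac12\sum_{j\ge1}\frac{\delta_{z_j}}{j(j+1)},$$
then DS$_0$ holds almost surely. Both statements follow from Chernoff bounds for polynomially many lattice cubes and atoms, together with the Borel–Cantelli lemma.

Conditioning on the covariates, Theorem 1 applies in the first case, and Theorems 2 and 3 apply in the second. In particular, for this prior, the convergence in probability in [5, Theorem 6] cannot be upgraded to $L^p$ convergence for $p>2d/(d-2)$, even when $Q\ge\lambda/2$.

## 6. Discussion

Under H$_a$, Assumption B$_d$ is unnecessary for $L^p$ consistency below the Sobolev exponent. Above that exponent it cannot simply be dropped, whatever the prior on the length scale.

We have not decided the borderline $1/p=1/2-1/d$, which includes the supremum norm in dimension two. Our arguments use the analyticity of the covariance and a fixed prior variance. The thresholds for Matérn covariances, and the effect of a prior on the amplitude, remain open.

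## Appendix A. Preliminary results

By stationarity, we may take $T=[-1/2,1/2]^d$ and $x_0=0$. The constants $c,C>0$ may change from line to line. They do not depend on $n$, $\beta$ or the sample path, and inequalities are asserted for large $n$. Let $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$, with inner product $\langle\cdot,\cdot\rangle_n$. Let $\mathcal P_D$ be the polynomials of degree at most $D$ in each variable. We use four known facts.

**(M)** If $v\in\mathcal P_D$ and $J$ is a cube of side $t$, Markov's inequality gives $\sup_J|\partial_iv|\le2D^2t^{-1}\sup_J|v|$. Hence $|v|\ge\frac12\sup_J|v|$ on a subcube of side $t/(4dD^2)$.

**(G1)** Given $\beta$, the reproducing kernel Hilbert space $\mathbb H_\beta$ of the prior consists of the functions $g=e^{-\beta^2|x|^2}\sum_\alpha c_\alpha x^\alpha$ with
$$\|g\|_\beta^2=\sum_\alpha c_\alpha^2\,\alpha!\,(2\beta^2)^{-|\alpha|}<\infty;$$
see [14]. By the Cauchy–Schwarz inequality, $|g(z)|\le\|g\|_\beta\exp(2\beta^2|\mathrm{Im}\,z|^2)$ on $\mathbb C^d$.

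**(G2)** If $g\in L^2(\mathbb R^d)$ has Fourier transform supported in $\{|\xi|\le\Omega\}$, then
$$\|g\|_\beta^2\le C\beta^de^{\Omega^2/(4\beta^2)}\|g\|^2_{L^2(\mathbb R^d)}.$$
This follows from the spectral representation [15, Lemma 4.1].

**(G3)** Fix $\beta_0>0$. For $\beta\ge\beta_0$, small $u>0$ and $g\in\mathbb H_\beta$,
$$-\log\Pi\{\|\eta-g\|_\infty\le u\mid\beta\}\le\tfrac12\|g\|_\beta^2+C\beta^d\log^{d+1}(\beta/u).$$
This combines [15, Lemma 4.6] with the Cameron–Martin formula.

**Lemma 6.** *Let $J\subset T$ be a cube of side $t$, let $D\ge1$, and put $y=\min\{1,D/(4d\beta^2t^2)\}$. Then for $u>0$,*
$$\Pi\Big\{\inf_{v\in\mathcal P_D}\sup_J|\eta-v|>u\,\Big|\,\beta\Big\}\le2\exp(-cu^2y^{2d}e^{yD}).$$

**Proof.** Let $b_\alpha$ be the tensor Chebyshev coefficients of $\eta$ on $J$. Each is centered normal, and its standard deviation $s_\alpha$ is the supremum of that coefficient over the unit ball of $\mathbb H_\beta$.

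On the Bernstein ellipses of parameter $e^y$, we have $|\mathrm{Im}\,z_i|\le ty$. By (G1),
$$s_\alpha\le2^d\exp(2d\beta^2t^2y^2-y|\alpha|)\le2^d\exp(yD/2-y|\alpha|).$$
Summing over $\max_i\alpha_i>D$ gives $S=\sum s_\alpha\le Cy^{-d}e^{-yD/2}$. Over the same indices, Jensen's inequality gives $\mathrm E\exp\{(\sum|b_\alpha|)^2/(4S^2)\}\le\sqrt2$. The result follows from Markov's inequality. $\square$

The next lemma is a version of the usual prior mass and sieve argument [6], with $\sigma$ unrestricted. In it, $n$ may run through any infinite set.

**Lemma 7.** *Let $V_n$ be a linear space of functions of dimension $N_n$. Let $\epsilon=\epsilon_n$ satisfy $n\epsilon^2/\log n\to\infty$ and $\bar\epsilon^2:=\epsilon^2+N_n/n\to0$. Put*
$$\mathcal F_n=\{\eta:\|\eta-v\|_\infty\le\epsilon^2\text{ for some }v\in V_n\}.$$
*There are constants $A,M$, depending only on $\sigma_0$, with the following property. Suppose that*

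(i) $\Pi\{\|\eta-\eta_0\|_n\le\epsilon\}\ge e^{-n\epsilon^2}$;

(ii) *there are events $E_n$, determined by $Y_1,\ldots,Y_n$, with $\sum_n P_0(E_n^c)<\infty$ and $\int_{\eta\notin\mathcal F_n}P_{\eta,\sigma}(E_n)\,d\Pi\le e^{-An\epsilon^2}$.*

*Then for every $\gamma>0$,*
$$\Pi_n\{\eta\in\mathcal F_n,\ \|\eta-\eta_0\|_n\le M\bar\epsilon,\ |\sigma-\sigma_0|\le\gamma\}\to1\quad a.s.\ [P_0].$$

**Proof.** Let $e$ be the vector of true errors, and put $\hat\sigma=\|e\|_n$ and $\Delta=\eta-\eta_0$. Let $\bar\Delta$ be the prior mean of $\Delta$ given $\|\Delta\|_n\le\epsilon$. Let $\mathsf P$ be the projection in $\mathbb R^n$ onto the span of $V_n$ and $\eta_0$. Normal and chi-square tail bounds show that, almost surely for large $n$,
$$|\hat\sigma^2-\sigma_0^2|\le C\epsilon,\qquad|\langle e,\bar\Delta\rangle_n|\le C\epsilon^2,\qquad\|\mathsf Pe\|_n\le C\bar\epsilon.$$

Let $\Lambda$ be the likelihood ratio of $(\eta,\sigma)$ to $(\eta_0,\sigma_0)$. On the set $\{\|\Delta\|_n\le\epsilon,\ |\sigma-\sigma_0|\le\epsilon^2\}$ we have
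$$\log\Lambda=n\sigma^{-2}\langle e,\Delta\rangle_n+O(n\epsilon^2).$$
This set has prior mass at least $e^{-2n\epsilon^2}$. By Jensen's inequality and the prior independence of $\eta$ and $\sigma$,
$$\int\Lambda\,d\Pi\ge e^{-A_0n\epsilon^2}\tag{A.1}$$
for a constant $A_0$. Take $A=A_0+2$. Then (ii), Markov's inequality and the Borel–Cantelli lemma give $\Pi_n(\mathcal F_n^c)\to0$ almost surely.

For $\eta\in\mathcal F_n$ we have $|\langle e,\Delta\rangle_n|\le C\bar\epsilon\|\Delta\|_n+C\bar\epsilon^2$. Hence $S=\|e-\Delta\|_n$ satisfies
$$S^2\ge\hat\sigma^2+\tfrac12\|\Delta\|_n^2-C\bar\epsilon^2.$$
With $\psi(t)=t-1-\log t\ge0$,
$$\Lambda=(\hat\sigma/S)^n\exp\Big\{\frac n2\psi(\hat\sigma^2/\sigma_0^2)-\frac n2\psi(S^2/\sigma^2)\Big\},\qquad\psi(\hat\sigma^2/\sigma_0^2)\le C\epsilon^2.$$
If $\|\Delta\|_n>M\bar\epsilon$ and $M$ is large, then $\Lambda\le e^{-An\epsilon^2}$ for every $\sigma$. If $\|\Delta\|_n\le M\bar\epsilon$, then $S^2=\hat\sigma^2+O(\bar\epsilon^2)$, so $|\sigma-\sigma_0|>\gamma$ implies $\Lambda\le e^{-c_\gamma n}$ for some $c_\gamma>0$. Both bounds are negligible compared with (A.1). $\square$

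## Appendix B. Proof of Theorem 1

Put $R=n^{1/(2s+a)}$, $\ell=\log n$ and $\epsilon=R^{-s}\ell^{d+1}$, so that $n\epsilon^2=R^a\ell^{2d+2}$.

By [15, Lemma 4.3], for large $\beta$ there is $g\in\mathbb H_\beta$ with $\|g-\eta_0\|_\infty\le C\beta^{-s}$ and $\|g\|_\beta^2\le C\beta^d$. Apply (G3) for $\beta\in[R,2R]$ and use H$_a$. This gives
$$\Pi\{\|\eta-\eta_0\|_\infty\le\epsilon\}\ge\exp(-CR^a\ell^{d+1}),$$
which proves condition (i) of Lemma 7.

Let $B=\lceil R\ell^{2d+3}\rceil$ and $D=\lceil\ell^2\rceil$. Partition $T$ into $B^d$ cubes $J$ of side $1/B$, and let $V_n$ be the functions that belong to $\mathcal P_D$ on each cube. We have $\pi(\beta>B)\le e^{-c\ell n\epsilon^2}$. For $\beta\le B$, Lemma 6 applies with $y=1$ and gives
$$\Pi(\mathcal F_n^c\mid\beta)\le2B^d\exp(-c\epsilon^4e^D)\le e^{-n}.$$
Thus (ii) holds with $E_n$ equal to the whole sample space. Also $\bar\epsilon\le R^{-s}\ell^C$.

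Lemma 7 now gives the assertion about $\sigma$. Since $\eta_0$ is uniformly within $CB^{-s}$ of $V_n$, it also shows that, with posterior probability tending to one,
$$\eta-\eta_0=v+b,\qquad v\in V_n,\qquad\|b\|_\infty+\|v\|_n\le R^{-s}\ell^C.$$

By (M), $|v|\ge\frac12\sup_J|v|$ inside a subcube of $J$ of side $1/(4dBD^2)$. Since $B^d\le n^{1-c}$, Assumption F puts at least $nB^{-d}\ell^{-C}$ design points in the interior of that subcube. Therefore
$$\sum_J\sup_J|v|^2\le B^d\ell^C\|v\|_n^2.$$
For $p\ge2$, it follows that
$$\|v\|_p\le B^{-d/p}\Big(\sum_J\sup_J|v|^2\Big)^{1/2}\le R^{d/2-d/p-s}\ell^C=n^{-\rho}\ell^C.$$
The same bound holds for $\|b\|_p$. $\square$

## Appendix C. A lower bound at a given resolution

From now on, $s>0$ is a non-integer and $\eta_0(x)=|x|^s$. Let $\delta_{r,k}f$ denote the divided difference of $f$ at $r,2r,\ldots,2^kr$. Interpolation at such points is classical; see Schoenberg [13].

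**Lemma 8.** *Put $\omega=r^{-k}2^{-k(k+1)/2}$. With constants depending only on $s$,*
$$c\,r^s\omega\le|\delta_{r,k}(t^s)|\le Cr^s\omega,\qquad|\delta_{r,k}f|\le C\omega\max_{0\le i\le k}|f(2^ir)|.$$

**Proof.** By scaling, take $r=1$. The quantity $\delta_{1,k}(t^s)$ is a polynomial of degree $k$ in $2^s$. It vanishes at $s=0,\ldots,k-1$ and equals one at $s=k$. Hence
$$\delta_{1,k}(t^s)=\prod_{i=0}^{k-1}\frac{2^s-2^i}{2^k-2^i}.$$
Because $s$ is not an integer, the absolute value of the numerator is of exact order $2^{k(k-1)/2}$. The denominator is of exact order $2^{k^2}$. This proves the first assertion.

The coefficient of $f(2^i)$ in $\delta_{1,k}f$ has absolute value
$$\prod_{j\ne i}|2^i-2^j|^{-1}\le C\,2^{-k(k+1)/2-i(i-1)/2}.$$
Summing over $i$ proves the second. $\square$

We measure the prior cost of resolution $t$ by
$$\kappa(\beta,t)=\min\{t^2/\beta^2,t\},\qquad\varphi(\beta,t)=\beta^d+e^{\kappa(\beta,t)},\qquad\Psi(t)=-\log\int e^{-\varphi(\beta,t)}\,\pi(d\beta).$$
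The function $\Psi$ is nondecreasing, and for large $t$,
$$(t/\log t)^d\le\Psi(t)\le e^t+C.\tag{C.1}$$
The upper bound follows from $\kappa\le t$. For the lower bound, either $\beta\ge t/\log t$ or $\kappa\ge(\log t)^2$.

Given $n$ and a power of two $R$, write $w=w_n$ and define
$$\ell=\log R,\qquad R_1=R\ell^5,\qquad R_2=R\ell^{d+12},\qquad W=(wR^d)^{1/2},$$
$$k=\big\lfloor(2\log_2W)^{1/2}\big\rfloor-2,\qquad r=2^{-k}/R,\qquad\epsilon=\ell\,w^{1/2}r^s.$$

**Proposition 9.** *Assume DS$_\theta$, and let $\pi$ be arbitrary. Suppose that, along a sequence of values of $n$, the powers of two $R=R(n)\to\infty$ satisfy $W\ge R^c$ for some $c>0$, $\epsilon\log n\to0$, and*
$$\ell^{d+3}\,\Psi(R_1)\le n\epsilon^2\le\ell^{-1}\Psi(R_2).\tag{C.2}$$
*Then along that sequence, for $2\le p\le\infty$ and every $\gamma>0$,*
$$\Pi_n\{\|\eta-\eta_0\|_p\le WR^{-s-d/p-\gamma}\}\to0\quad a.s.\ [P_0].$$

**Proof.** The definitions give
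$$k\asymp\ell^{1/2},\qquad r=R^{-1-o(1)},\qquad\epsilon\ge R^{-C},\qquad WR^{-o(1)}\le2^{k^2/2}\le4^{-k}W.$$
By (C.1) and (C.2), $n\epsilon^2\ge R^d$. It follows that $n\epsilon^2\ge n^c$ and $R^{-d}\ge(\log n)^2/n$.

*Step 1: a function that fits the dilution series.* Let $q$ be the polynomial of degree at most $k$ that interpolates $t^s$ at $r,2r,\ldots,2^kr=1/R$. Its Newton form is
$$q(t)=\sum_{i=0}^k\delta_{r,i}(t^s)\prod_{j<i}(t-2^jr).$$
We bound the $i$th term by Lemma 8. For $0\le t\le r$, it is at most $Cr^s2^{-i}$. For complex $t$ with $|t|\le3/R$, it is at most $Cr^s4^i2^{ki-i^2/2}\le Cr^s4^i2^{k^2/2}$. Hence
$$\sup_{0\le t\le r}|q(t)|\le Cr^s,\qquad\sup_{|t|\le3/R}|q(t)|\le Cr^sW.\tag{C.3}$$

Fix a Gevrey cutoff $\chi:\mathbb R^d\to[0,1]$ that equals one for $|x|\le1$, vanishes for $|x|\ge2$, and satisfies $\|\partial_i^j\chi\|_\infty\le C^{j+1}j!^2$. Define
$$G(x)=\chi(Rx)\,q(x_1)+\{1-\chi(Rx)\}\,\chi(x/\sqrt d)\,|x|^s.$$

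On $T$, the difference $G-\eta_0$ vanishes for $|x|\ge2/R$ and is at most $Cr^sW$ in absolute value elsewhere. At most $CnR^{-d}$ points of the first design group lie in the ball $|x|\le2/R$. At $z_j$, the difference is zero if $2^{-j}\ge r$, and at most $Cr^s$ otherwise. Therefore
$$\|G-\eta_0\|_n^2\le CR^{-d}r^{2s}W^2+Cwr^{2s}\le Cwr^{2s}.\tag{C.4}$$
Also $\|G\|_{L^2(\mathbb R^d)}\le C$.

*Step 2: prior mass.* Apply Cauchy's estimates to $q$, using (C.3), and to $|x|^s$ on $|x|\ge1/R$. Leibniz's rule then gives $\|\partial_i^jG\|_\infty\le R^C(CR)^jj!^2$. Since $G$ has bounded support, integrating by parts and optimizing over $j$ yields
$$|\hat G(\xi)|\le R^C\exp\{-c(|\xi|/R)^{1/2}\}.$$
Let $G_1$ be the Fourier truncation of $G$ to $|\xi|\le\Omega:=R\ell^3$. Then $\|G-G_1\|_\infty$ is smaller than every negative power of $R$.

Fix $0<\beta_0<\beta_1$ with $\pi([\beta_0,\beta_1])>0$. We claim that for every $\beta\ge\beta_0$ there is $g\in\mathbb H_\beta$ with
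$$\sup_T|g-G|\le w^{1/2}r^s,\qquad\|g\|_\beta^2\le C\varphi(\beta,R_1).\tag{C.5}$$
Note that $\kappa(\beta,R_1)=\min\{\ell^4\Omega^2/\beta^2,\ \ell^2\Omega\}$. There are three cases.

- If $\beta\ge\Omega$, take $g=G_1$. By (G2), $\|g\|_\beta^2\le C\beta^d$.
- If $\Omega^{1/2}\le\beta<\Omega$, take $g=G_1$ again. By (G2), $\log\|g\|_\beta^2\le C\ell+\Omega^2/\beta^2\le\kappa(\beta,R_1)$.
- If $\beta_0\le\beta<\Omega^{1/2}$, the entire function $e^{\beta^2\sum z_i^2}G_1(z)$ is bounded by $e^{C\Omega}$ on the unit polydisc. So are its Taylor coefficients. Its Taylor polynomial of degree $\lceil C'\Omega\rceil$ in each variable approximates it within $e^{-\Omega}$ on $T$, for $C'$ large. Let $g$ be this polynomial times $e^{-\beta^2|x|^2}$. By (G1), $\log\|g\|_\beta^2\le C\Omega\ell\le\kappa(\beta,R_1)$.

This proves (C.5). Combining (C.4), (C.5) and (G3), for $\beta_0\le\beta\le R^2$ we obtain
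$$\Pi\{\|\eta-\eta_0\|_n\le\epsilon\mid\beta\}\ge\exp\{-\ell^{d+2}\varphi(\beta,R_1)\}.\tag{C.6}$$

This range of $\beta$ carries a fixed fraction of the integral defining $\Psi(R_1)$. Indeed, for $\beta>R^2$ we have $\varphi(\beta,R_2)\le\varphi(\beta,R_1)+e$. Those values therefore contribute at most $Ce^{-\Psi(R_2)}$, which is $o(e^{-\Psi(R_1)})$ by (C.2). The values $\beta<\beta_0$ contribute at most $\exp(-e^{R_1})$, while $[\beta_0,\beta_1]$ contributes at least $c\exp(-e^{R_1})$.

Integrating (C.6) and applying Jensen's inequality now gives
$$\Pi\{\|\eta-\eta_0\|_n\le\epsilon\}\ge\big(ce^{-\Psi(R_1)}\big)^{\ell^{d+2}}\ge e^{-n\epsilon^2}.$$
This is condition (i) of Lemma 7.

*Step 3: the posterior does not use a finer resolution.* Take $V_n=\mathcal P_D$ with $D=\lceil R_2\ell^2\rceil$, and apply Lemma 6 with $J=T$. For $\beta\le R_2$ we have
$$y\ge R^{-2},\qquad yD\ge c\ell^2\kappa(\beta,R_2),\qquad\kappa(\beta,R_2)\ge1.$$
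Since $\epsilon\ge R^{-C}$, it follows that
$$\Pi(\mathcal F_n^c\mid\beta)\le C\exp\{-e^{\kappa(\beta,R_2)}\}=Ce^{\beta^d-\varphi(\beta,R_2)}.\tag{C.7}$$
For $\beta>R_2$ this bound holds trivially, because $\kappa\le1$.

Large values of $\beta$ are excluded by a test. Put $B=(M_0n\epsilon^2)^{1/d}$, where $M_0$ is a large constant. Place a grid of cubes of side $C_0/B$ in $T$, and keep the cubes whose grid indices are all even. Since $\epsilon\log n\to0$, each of them contains a design point. Choosing one point from each gives a set $I$ of $m\ge cB^d$ indices.

Choose the constant $C_0$ so that $\sum_{\nu\in\mathbb Z^d\setminus\{0\}}\exp(-C_0^2|\nu|_\infty^2)\le1/2$. By diagonal dominance, for every $\beta\ge B$ the prior covariance matrix of $(\eta(x_i))_{i\in I}$ has all eigenvalues at least $1/2$.

Let $s_n^2$ be the sample variance of the responses at $z_1$, of which there are at least $cnw$. Define
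$$E_n=\Big\{\frac1m\sum_{i\in I}(Y_i-\eta_0(x_i))^2\le\sigma_0^2+\frac18,\quad s_n^2\ge\sigma_0^2-\frac18\Big\}.$$
Chi-square bounds show that $\sum_nP_0(E_n^c)<\infty$.

Now fix $\beta\ge B$ and $\sigma$, and integrate out $\eta$.

- If $\sigma^2<\sigma_0^2-1/4$, the second requirement of $E_n$ has probability at most $e^{-cnw}$. This is at most $e^{-B^d}$, because $\epsilon^2/w\to0$.
- Otherwise, $(Y_i)_{i\in I}$ is normal, and all eigenvalues of its covariance matrix are at least $\sigma_0^2+1/4$. By Anderson's inequality, the first requirement has probability at most
$$\Pr\{(\sigma_0^2+1/4)\chi_m^2\le m(\sigma_0^2+1/8)\}\le e^{-cB^d}.$$

Using (C.7) for $\beta<B$, and then (C.2), we obtain
$$\int_{\eta\notin\mathcal F_n}P_{\eta,\sigma}(E_n)\,d\Pi\le e^{-cB^d}+Ce^{B^d-\Psi(R_2)}\le e^{-cM_0n\epsilon^2}+Ce^{(M_0-\ell)n\epsilon^2}.$$
Here $c$ does not depend on $M_0$, so condition (ii) of Lemma 7 holds for $M_0$ large.

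Since $n\epsilon^2\ge R^d$, we have $\bar\epsilon\le\ell^C\epsilon$. By Lemma 7 and part (b) of DS$_\theta$, the posterior concentrates almost surely on functions satisfying
$$\eta\in\mathcal F_n,\qquad|\eta(z_j)-\eta_0(z_j)|\le\ell^Cr^s\quad\text{whenever }2^{-j}\ge r.\tag{C.8}$$

*Step 4: every such function overshoots.* Suppose that $\eta$ satisfies (C.8) and $\|\eta-\eta_0\|_p\le WR^{-s-d/p-\gamma}$. We derive a contradiction for large $R$. All $o(1)$ terms below are uniform in $\eta$.

Choose $v\in\mathcal P_D$ with $\|\eta-v\|_\infty\le\epsilon^2\le r^s$. Then $\|v\|_p\le CR^{d/2}$, so $\|v\|_\infty\le R^C$ by (M). Let $h$ be the power of two in $(1/(2D),1/D]$, and put $J=[-h,h]^d$.

The Bernstein–Walsh inequality in each variable gives
$$|v(z)|\le\|v\|_\infty\prod_{i=1}^d\big(2|z_i|+\sqrt{1+4|z_i|^2}\big)^D\le e^{4d}\|v\|_\infty\qquad\text{when all }|z_i|\le2h.$$
Let $v_1$ be the Taylor polynomial of $v$ at the origin, of degree $D_1=\lceil\ell^2\rceil$ in each variable. By Cauchy's estimates, $\sup_J|v-v_1|\le R^C2^{-D_1}\le r^s$.

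Put $f(t)=v_1(t,0,\ldots,0)$. By (C.8), $|f(t)-t^s|\le\ell^Cr^s$ at every power of two $t\in[r,h]$. Choose $r'=2^jr$ with $j=O(\log\ell)$ so large that $\ell^Cr^s/r'^s\to0$. Then $h=2^{k'}r'$ with $k'=k-O(\log\ell)$. Apply Lemma 8 to $t^s$ and to $f(t)-t^s$. This gives
$$h^{k'}|\delta_{r',k'}f|\ge c\,r'^s\,2^{k'(k'-1)/2}\ge WR^{-s-o(1)}.$$

On the other hand, the mean value theorem for divided differences and (M) give
$$h^{k'}|\delta_{r',k'}f|\le D_1^{2k'}\sup_J|v_1|,\qquad D_1^{2k'}=R^{o(1)}.$$
Hence $\sup_J|v_1|\ge WR^{-s-o(1)}$. By (M), half of this lower bound holds for $|v_1|$ throughout a subcube of $J$ of volume $R^{-d-o(1)}$.

On $J$ we have $|\eta-v_1|+|\eta_0|\le CR^{-s}$, which is negligible because $W\ge R^c$. Thus
$$\|\eta-\eta_0\|_p\ge WR^{-s-d/p-o(1)},$$
which is the required contradiction. $\square$

## Appendix D. Proof of Theorem 2

Under H$_a$, for large $t$,
$$c\,(t/\log t)^a\le\Psi(t)\le Ct^a.\tag{D.1}$$
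For the upper bound, restrict the integral to $[t,2t]$. For the lower bound, split it at $\beta=t/\log t$, as in (C.1).

Put $b=(1-\theta)/(2s+a)$. The condition on $\theta$ says that $\theta<db$. Fix $\delta>0$ with $\theta<d(b-\delta)$, and consider the powers of two $R\in[n^{b-\delta},n^{b+\delta}]$. For all of them,
$$W\ge R^c,\qquad\epsilon\log n\to0,\qquad n\epsilon^2=n^{1-\theta}R^{-2s+o(1)},\qquad\ell^{d+3}\Psi(R_1)=R^{a+o(1)}.$$
The left inequality in (C.2) therefore holds for the smallest such $R$ and fails for the largest. Choose $R$ so that it holds at $R$ and fails at $2R$.

Doubling $R$ changes $k$ by at most one, so it changes $\epsilon$ by a bounded factor. By (D.1),
$$n\epsilon^2\le CR^a\ell^{5a+d+3}\le\ell^{-1}\Psi(R_2).$$
Thus (C.2) holds for every large $n$, and $R=n^{b+o(1)}$. Finally,
$$WR^{-s-d/p}=n^{-\theta/2-(1-\theta)\rho+o(1)},$$
so Proposition 9 gives the result. $\square$

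## Appendix E. Proof of Theorem 3

Here $w=1$ and $W=R^{d/2}$, so $\epsilon$ is a function of $R$ alone. We first show that infinitely many powers of two $R$ satisfy
$$\Psi(R_2)\ge\ell^{d+5}\,\Psi(R_1).\tag{E.1}$$

Suppose not. For large $t$, take the largest power of two $R$ with $R_1\le t$. Then $R_1\ge t/3$, $\ell\le\log t$ and $R_2\ge t(\log t)^{d+6}$. By monotonicity,
$$\Psi\big(t(\log t)^{d+6}\big)\le(\log t)^{d+5}\,\Psi(t).$$
Iterating along $t_{i+1}=t_i(\log t_i)^{d+6}$ gives $\Psi(t_i)\le Ct_i^{(d+5)/(d+6)}$. This contradicts (C.1).

For each large $R$ satisfying (E.1), put $n=\lceil\ell^{d+3}\Psi(R_1)/\epsilon^2\rceil$. Pass to a subsequence along which these integers increase. Then (C.2) holds.

The upper bound in (C.1) gives $\log n\le R^{1+o(1)}$. Since $\epsilon=R^{-s+o(1)}$ and $s>1$, it follows that $\epsilon\log n\to0$. Proposition 9 therefore applies. For every $\gamma'>0$, the posterior concentrates almost surely along this sequence on
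$$\|\eta-\eta_0\|_p>R^{d/2-d/p-s-\gamma'}.$$
The theorem follows because $R\ge(\log n)^{1-o(1)}$. $\square$
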